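# Noisy dynamic parameterized quantum circuits: a sharp threshold for expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic parameterized quantum circuits avoid barren plateaus at every constant feedforward distance, even when all of their qubits are noisy. We ask how large this distance can be before noise destroys their expressivity. We study circuits on a $D$-dimensional lattice with depolarizing noise of strength $\gamma$, in which ancillas at spacing $s$ undergo feedforward once every $f$ layers. The answer is governed by the single number $\mu=(f/s)^D(1-\gamma)^f$. Specifically, we prove that:

1. If $\mu$ exceeds a large constant, suitable parameters run arbitrarily deep quantum computations fault tolerantly.
2. If $\mu$ is below a small constant, then for *every* choice of parameters, local losses forget the input exponentially fast and can be computed classically in polynomial time.
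3. The noise threshold is therefore $\gamma_c=[D\ln(f/s)+O(1)]/f$.

## I. Introduction

Deshpande et al. [1] proposed dynamic parameterized quantum circuits (DPQCs) as a way to reconcile expressivity with the absence of barren plateaus. A DPQC interleaves parameterized gates with feedforward operations, such as resets. Its variance bound is controlled by the *feedforward distance*, the number of gates separating an output qubit from the nearest such operation.

Under noise, feedforward has two jobs:

1. **Maintaining variance:** the loss should fluctuate when the parameters are drawn at random.
2. **Maintaining expressivity:** some parameter values should still realize deep quantum computations.

Ref. [1] proves that any constant feedforward distance suffices for the first job. For the second, its noiseless argument switches the feedforward off, which a noisy circuit cannot afford [2]. The authors point to error correction instead, without relating the tolerable noise to the feedforward distance.

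This leaves a basic question: *at a given feedforward distance, how much noise can an expressive DPQC tolerate?* A direct use of the threshold theorem requires that a qubit be unlikely to suffer a fault between two resets. We show that the true threshold is larger by a logarithmic factor, so that every qubit may be depolarized many times between resets. We determine the coefficient of this logarithm exactly.

### A. Structure of this work

Section I B summarizes the results. Section II defines the architectures and discusses earlier work. Section III treats expressivity below the threshold, and Section IV treats classical hardness on both sides of it. The main proofs are in the appendices.

### B. Our results and contributions

#### 1. Noisy dynamic circuits

We consider circuits built from *rounds*. A round applies feedforward to a sublattice of ancillas with spacing $s$, and then applies $f$ noisy layers of nearest-neighbor gates. The feedforward distance at the output is $\Theta(f)$. Define

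$$
M=(f/s)^D,\qquad \mu=M(1-\gamma)^f .
$$

Up to a constant, $M$ counts the feedforward operations in the light cone of one round. A reset qubit left idle for $f$ layers falls short of maximal entropy by about $(1-\gamma)^f$ bits. Thus $\mu$ measures how many clean qubits' worth of purity remain in a light cone when the next resets arrive.

#### 2. Expressivity

**Theorem 1** (Expressivity below threshold, informal). *There is a constant $C$, depending only on $D$, such that if $\mu\ge C$, the noisy architecture can run any polynomial-size quantum circuit with polynomial overhead. Estimating a local loss is then $\mathsf{BQP}$-hard.*

#### 3. Classical simulability

**Theorem 2** (Collapse above threshold, informal). *There is a constant $c>0$, depending only on $D$, such that if $\mu\le c$, then for all parameter values the dependence of a local loss on the input decays exponentially in the number of rounds. For fixed $f$, the loss and its gradient can be computed classically to inverse-polynomial error in polynomial time.*

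#### 4. The threshold

The two conditions differ only by a constant factor in $\mu$.

**Corollary 1.** *There is a constant $b_D$ such that Theorem 1 applies for $\gamma\le(\ln M-b_D)/f$ and Theorem 2 applies for $\gamma\ge(\ln M+b_D)/f$. In this sense,*

$$
\gamma_c=\frac{\ln M+O(1)}{f}.
$$

For a constant density of ancillas this is $(D\ln f+O(1))/f$. The variance bound of Ref. [1] holds on both sides of the threshold. That bound needs only one feedforward operation in the light cone, whereas expressivity depends on how many there are.

Our methods also determine how long a qubit can be protected with no feedforward at all.

**Corollary 2.** *Consider noisy lattice circuits without feedforward, with one input qubit and arbitrarily many others initialized to $|0\rangle$. As $\gamma\to0$, the largest depth at which such a circuit can act on the input site as a channel within $1/10$ of the identity in diamond norm is*

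$$
d^*=\gamma^{-1}\left[D\ln\gamma^{-1}+D\ln\ln\gamma^{-1}+O(1)\right].
$$

## II. Noisy dynamic parameterized quantum circuit architectures

### A. The architectures

We place $n$ qubits on a box in $\mathbb Z^D$. We color the edges with $2D$ colors, according to their direction and their parity along that direction. The noise channel is

$$
\mathcal N(X)=\lambda X+(1-\lambda)\operatorname{Tr}(X)\,\frac I2,\qquad \lambda=\sqrt{1-\gamma},\qquad 0<\gamma\le\tfrac12 .
$$

With this convention, $\gamma$ is the parameter in the noise transfer matrix of Ref. [1].

**Definition 1** (Layer). A layer applies parameterized two-qubit unitaries to the edges of one color, followed by $\mathcal N$ on every qubit. Successive layers cycle through the colors.

Each gate ranges over all two-qubit unitaries and is parameterized by Pauli rotations, ending with a $Y$ rotation on each qubit. As in Ref. [1], the operation $\mathcal F(\theta)$ acts with probability $\sin^2(\theta/2)$. When it acts, it measures a qubit and applies a conditional gate. We take this gate to be $X$, so that $\mathcal F(\pi)$ is a reset.

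**Definition 2** (Noisy DPQC). Let $2\le s\le f$, and call the sites in $s\mathbb Z^D$ ancillas. A round applies an operation $\mathcal F(\theta_i)$ to every ancilla and then applies $f$ layers. The circuit $\mathcal C(\boldsymbol\theta)$ consists of $T$ rounds with independent parameters. The loss for an observable $H$ is $L(\boldsymbol\theta)=\operatorname{Tr}[H\,\mathcal C(\boldsymbol\theta)(|0^n\rangle\langle0^n|)]$.

The ground-state ansatz of Ref. [1], which resets all ancillas after every four sublayers of gates, has this periodic form.

### B. Relation to existing results

Aharonov, Ben-Or, Impagliazzo and Nisan [2] showed that noisy circuits without fresh qubits are useful only up to logarithmic depth. They nearly attained this bound, with unrestricted connectivity, by repeatedly purifying ancillas with majority gates. Pastawski et al. [3] proved a logarithmic limit for Hamiltonian memories. We borrow the majority cascade of Ref. [2], which is a form of algorithmic cooling [4]. Cooling also underlies fault tolerance under nonunital noise [5], including on lattices [6], where the noise itself supplies the purity. The new feature of our construction is that it uses a decaying supply of purity with only a constant-factor loss, despite noisy, geometrically local gates.

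The closest converse results are those of Nelson, Rajakumar and Gullans [7] and Nelson et al. [8]. They show that lattice circuits *without* resets relax locally, and can be sampled efficiently, beyond depth $O(\gamma^{-1}\log\gamma^{-1})$. The constructions to which they compare this bound reach depth $\Theta(\gamma^{-1})$. Corollary 2 shows that the logarithm is necessary for local relaxation, and fixes its coefficient and the next term. We use the block decomposition of these works and, as in Ref. [8], combine Pauli damping with hypercontractivity. Our converse must also handle arbitrarily many layers of resets, with a cost set by the number of resets rather than the number of qubits.

For circuits with nonunital operations, memory loss and efficient simulation are known for random gates [9, 10], and for arbitrary gates when a single noise layer is already strongly contracting [11]. Baumann et al. [12] bound memory in terms of the total number of fresh qubits per time step, which in our setting grows with $n$. To our knowledge, matching bounds on the threshold as a function of the reset period have not been obtained before.

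## III. Expressivity

The formal statement behind Theorem 1 is that one very noisy round can emulate one almost perfect layer.

**Theorem 3** (Emulation). *For every $D$ and $\eta\in(0,1)$ there is a constant $C$ such that the following holds when $\mu\ge C$. Take any depth-$T$ circuit of resets and one- and two-qubit nearest-neighbor unitaries on a line of $n'$ qubits. There is a $T$-round noisy DPQC on at most $n'f^D$ qubits, with efficiently computable parameters, whose action on $n'$ designated sites is exactly that circuit with each operation replaced by an $\eta$-close channel on the same qubits.*

*Here distances are in diamond norm, idling counts as an operation, and each emulated reset prepares a fixed state.*

The proof, in Appendix B, has three ingredients. First, a cascade of majority votes gathers the purity of a whole light cone. It has a constant number of levels, so it loses only a constant factor. Second, the data is protected by the five-qubit code on a nonuniform schedule, with frequent corrections while purity is plentiful and rarer ones as it runs out. This makes both the total error and the total cost convergent sums. Third, all gates other than swaps act within small movable tiles, where they are fast compared with the noise.

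## IV. Classical hardness

### A. Worst-case hardness

We use the threshold theorem in the following form [13, 14]. There is an $\eta_0>0$ such that any circuit of size $v$ with one output bit can be efficiently compiled into a nearest-neighbor circuit of unitaries and resets on a line, of size $\operatorname{poly}(v,\log\epsilon^{-1})$. If each operation is followed by an arbitrary channel on its qubits that is $\eta_0$-close to the identity, then the strict majority of $\operatorname{polylog}(v/\epsilon)$ designated bits reproduces the output up to error $\epsilon$.

*Proof of Theorem 1.* Apply Theorem 3 to the compiled circuit. An emulated unitary is the ideal one followed by a channel $\eta$-close to the identity. An emulated reset is an ideal reset followed by a bit flip of probability $O(\eta)$ and a rotation by an angle $O(\eta)$. A small constant $\eta$ therefore meets the hypothesis above.

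Now let $H=\sum_iZ_i$, summed over the designated bits. Apply the construction to a $\mathsf{BQP}$ computation, with all failure probabilities inverse polynomial. Then $L\ge1/2$ or $L\le-1/2$ according to the answer. ∎

### B. Worst-case easiness

Our converse holds for a wider class of circuits than Definition 2. Partition the lattice into cubic *blocks* of side $f$, so that each block has at most $2^DM$ ancillas. We allow the gates to be arbitrary unital channels. We allow each feedforward layer to be any product $\mathcal R=\bigotimes_B\mathcal R_B$ of channels on blocks with

$$
\mathcal R_B(I)\le 2^{2^DM}I. \tag{1}
$$

This covers Definition 2, since every single-qubit channel maps $I$ to an operator at most $2I$. It also covers a noiseless decoder that measures all ancillas in a block and applies any conditional unitary to the whole block.

**Theorem 4** (Formal version of Theorem 2). *For every $D$ there is a $c>0$ such that the following holds when $\mu\le c$. Let $\mathcal C$ be any $T$-round circuit of this class, and let $O$ be a Hermitian operator on $k$ qubits with $\|O\|_\infty\le1$.*

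*(a) For all input states $\rho$ and $\sigma$,*

$$
\left|\operatorname{Tr}[O\,\mathcal C(\rho-\sigma)]\right|\le4f^D\,2^{k-T}.
$$

*(b) For the input $|0^n\rangle$, a deterministic algorithm computes the expectation value of $O$ to additive error $\epsilon$ with $(2^k/\epsilon)^{O(1)}$ arithmetic operations. The exponent depends only on $f$ and $D$.*

Neither bound depends on $n$. The proof, in Appendix C, rests on the fact that $M$ resets can increase the normalized $2$-norm of an observable exponentially in $M$, but can increase its $(1+M)$-norm only by a constant. Passing between these norms takes about $\gamma^{-1}\ln M$ layers of noise. The remaining layers of the round contract the observable by a power of $\mu$.

### C. Can hard instances have large gradients?

Ref. [1] distinguishes two scenarios: either all instances with non-negligible gradients are classically easy, or some are hard. Assuming $\mathsf{BPP}\ne\mathsf{BQP}$, both occur for noisy DPQCs.

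For $\mu\le c$, Theorem 4(b) and the parameter-shift rule give every local loss and gradient efficiently. No initialization or optimizer can reach a hard instance. By part (a), a parameter followed by $t$ complete rounds has derivative $O(2^{-t})$ for each local term, everywhere in parameter space.

For $\mu\ge C$, take the circuit of Section IV A and increase the last $Y$ angle $\vartheta_i$ on each designated qubit by $\pi/2$. These rotations commute with the noise, so $\sum_i\partial L/\partial\vartheta_i$ equals minus the original loss. The gradient thus has at least inverse-polylogarithmic norm and is $\mathsf{BQP}$-hard to estimate.

### D. Caveats and criticisms

1. **Constants:** The ratio $C/c$ is very large. The threshold is sharp as $M\to\infty$, and we make no numerical prediction for small devices.
2. **Global tasks:** Theorem 4 gives efficient simulation for observables on $O(\log n)$ qubits, and loss of all memory after $O(n)$ rounds. It does not give a sampler for all $n$ qubits.
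3. **Classical control:** The converse excludes a noiseless classical memory kept between rounds, and feedforward of unbounded range.
4. **Trainability:** We show that fault-tolerant parameters exist, but not that an optimizer finds them.

## V. Outlook and conclusions

A periodic noisy DPQC can compute when a large enough constant number of clean qubits' worth of purity per light cone survives until the next reset. When only a small constant survives, its local losses are classically computable for all parameters. Its barren-plateau guarantee is the same in both regimes.

It remains open whether unbounded-range feedforward changes the leading term of the threshold. It would also be interesting to treat resets that act in every layer but only at widely separated sites, where no layer is free of resets and our converse does not apply.

## Appendix A: Definitions and notation

Set $g=-\ln(1-\gamma)$, so that $e^{gf}=M/\mu$. A *fault* replaces a qubit by the maximally mixed state. During $t$ layers a qubit suffers a fault with probability $1-e^{-gt/2}\le gt/2$. The *bias* of a qubit is its expectation value of $Z$.

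Let $\tau$ be the normalized trace and $\|X\|_q=(\tau|X|^q)^{1/q}$. These norms increase with $q$, and Pauli operators are orthonormal for $q=2$. For any channel $\mathcal A$, Hermitian $X$ and $q\ge1$,

$$
\|\mathcal A^\dagger X\|_q^q\le\|\mathcal A(I)\|_\infty\,\|X\|_q^q. \tag{A1}
$$

To see this, apply Jensen's inequality to get $|\langle u|\mathcal A^\dagger X|u\rangle|^q\le\operatorname{Tr}[\mathcal A(|u\rangle\langle u|)|X|^q]$, and sum over an eigenbasis of $\mathcal A^\dagger X$.

King [15, Corollary 2] proved that $\|\mathcal N^{\otimes n}X\|_q\le\|X\|_p$ whenever $1<p\le q$ and $\lambda^2\le(p-1)/(q-1)$. By (A1), unital gates do not increase these norms. Hence any sequence $\Phi$ of $t$ layers satisfies

$$
\|\Phi^\dagger X\|_q\le\|X\|_2\qquad\text{for }q\le1+(1-\gamma)^{-t}. \tag{A2}
$$

For a set $S$ of blocks, $S^+$ denotes $S$ together with all blocks touching it, including diagonally. Thus $|S^+|\le3^D|S|$. In the Heisenberg picture, a round maps operators supported on $S$ to operators supported on $S^+$. Finally, $\Pi_S$ is the orthogonal projection onto the span of Pauli operators that are nontrivial on exactly the blocks in $S$.

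## Appendix B: Cooling and storage below the threshold

### 1. Cooling without clean ancillas

**Lemma 5** (In-place majority). *For odd $m$, there is a reversible classical circuit of size $\operatorname{poly}(m)$ on $m+2$ bits whose first output is the majority of its first $m$ inputs. When applied to a product of qubits of bias at least $b>0$, its first output is measured as $1$ with probability at most $e^{-mb^2/2}$.*

*Proof.* Replace $x_i$ by $y_i=x_i\oplus x_1$ for $2\le i\le m$. The majority is $x_1\oplus\chi(y)$, where $\chi(y)=1$ if and only if $\sum_i y_i>m/2$. The function $\chi$ has a formula of depth $O(\log m)$ over $\{\oplus,\wedge,1\}$.

We evaluate this formula by the method of Ben-Or and Cleve [16]. Let $R_1$ be the first bit and let $R_2,R_3$ be the two extra bits, whose values are arbitrary. Write $[i,j,u]$ for the update $R_i\leftarrow R_i\oplus uR_j$. For a variable or a constant $u$, this takes at most one Toffoli or CNOT gate. For distinct $i,j,l$,

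$$
[i,j,u\oplus v]=[i,j,u]\,[i,j,v],\qquad [i,j,uv]=[i,l,u]\,[l,j,v]\,[i,l,u]\,[l,j,v].
$$

So $[1,2,\chi]$ has size $4^{O(\log m)}$. Applying it, flipping $R_2$ and applying it again adds $\chi$ to $R_1$.

The circuit permutes basis states, so its output statistics are those of the majority of $m$ independent bits. The probability bound is Hoeffding's inequality. ∎

### 2. Storage with instantaneous gates

In this subsection time is continuous, and a duration $u$ shrinks every Bloch vector by $e^{-u/2}$. Gates are instantaneous and noiseless.

**Lemma 6** (Storage). *For every $\eta'\in(0,1)$ there is a $K\ge36$ such that the following holds for all $h>0$. Suppose that at time $0$ we have a data qubit and at least $Ke^h$ further qubits, in a product state, of bias at least $1/2$. Then the data can be stored until time $h$ with diamond-norm error at most $\eta'$. The protocol acts at no more than $Ke^h$ instants and uses $\operatorname{poly}(Ke^h)$ gates, for an absolute polynomial.*

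*Proof.* Choose $\alpha>0$ with $52\alpha^2=\eta'$, and put

$$
\ell_j=\alpha j^{-2/3},\qquad u_j=\ell_1+\dots+\ell_j\ge\alpha j^{1/3},\qquad u_0=0 .
$$

Cover $[0,h]$ by the intervals $I_j=[h-u_j,\,h-u_{j-1}]\cap[0,h]$, for those $j\ge1$ with $u_{j-1}<h$. They are numbered backwards in time.

At the start of $I_j$, the unused qubits have bias at least $\frac12e^{-(h-u_{j-1})/2}$. Let $m_j$ be the least odd integer with

$$
m_j\ge32\,e^{h-u_{j-1}}\ln(1/\ell_j).
$$

Apply Lemma 5 to four sets of $m_j+2$ unused qubits. Each output is measured as $1$ with probability at most $\ell_j^4$, so it is within $2\ell_j^2$ of $|0\rangle\langle0|$ in trace norm. Use the four outputs to encode the data in the five-qubit code [17]. At the end of $I_j$, unitarily decode into the corrected data qubit and four syndrome qubits, and abandon the latter.

The probability that at least two code qubits suffer a fault during $I_j$ is at most $10(\ell_j/2)^2$. The error in this interval is therefore at most $8\ell_j^2+5\ell_j^2$. The total error is at most $13\alpha^2\sum_jj^{-4/3}\le\eta'$.

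The number of qubits consumed is

$$
\sum_j4(m_j+2)\le e^h\sum_{j\ge1}e^{-\alpha(j-1)^{1/3}}\left[128\ln(1/\ell_j)+16\right].
$$

The series converges, and we take $K$ to be its value. Every interval consumes at least twelve qubits, which bounds the number of instants. Lemma 5 bounds the number of gates. ∎

### 3. Proof of Theorem 3

We set every feedforward operation to a reset and emulate one layer per round. Implied constants may depend on $D$ and $\eta$. The notation $o(1)$ refers to $M\to\infty$, uniformly in the other parameters. Since $M\ge\mu\ge C$, such terms are small when $C$ is large.

**Parameters.** Let $a$ be the absolute integer exponent identified under "Timing" below. Set

$$
r=2D(a+3),\qquad h=gf/r .
$$

Take $K$ from Lemma 6 with $\eta'=\eta/(4r)$. Let $w$ be the least integer with $W:=w^D\ge Ke^h+1$, and let $m$ be the least odd integer with $m\ge32e^h$. Since $e^{rh}=M/\mu\le M$,

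$$
m+2\le36e^h\le W=O(e^h)=O(M^{1/r}),\qquad gs\le M^{-1/D}\ln M. \tag{B1}
$$

**Moving qubits.** We compute on the grid of ancilla sites. Gates on any matching of this grid take $O(s)$ layers: swap one qubit along each segment, apply the gate, and swap back. Identical single-qubit noise commutes with swaps. We may thus regard the noise as attached to the moving qubits, and swaps create no correlations between them.

A *tile* is a cube of $W$ ancilla sites. A *cell* is a cube of $\nu^D$ tiles, where $\nu=\lfloor c_1f/(sw)\rfloor$ and $c_1\le1$ is a constant. Each emulated qubit gets one cell. Between rounds it is parked on a non-ancilla site next to a corner ancilla of its cell. A *region* is the cell, or pair of adjacent cells, on which one emulated operation acts. Different regions do not interact during a round.

Two adjacent tiles can be exchanged in $O(sw)$ layers, by odd-even transpositions along each line. Any permutation of a grid with sides at most $2\nu$ is a product of $O(\nu)$ sets of disjoint adjacent exchanges [18]. We fix $c_1$ so that any permutation of the tiles of a region takes at most $f/(2r)$ layers.

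**Schedule.** Divide the round into $r$ epochs of nominal length $f/r$. Define

$$
N_r=1,\qquad N_j=1+(m+2)N_{j+1}.
$$

At the start of epoch $j$, each data qubit owns $N_j$ tiles of unused qubits, which we call *stock*. The initial stock consists of freshly reset tiles. There are enough of them when $C$ is large, because

$$
N_1W\le2(m+2)^{r-1}W=O(e^{rh})=O(M/\mu),\qquad\text{whereas}\qquad\nu^DW=\Omega(M). \tag{B2}
$$

Epoch $j$ proceeds as follows.

1. Swap each data qubit into one of its stock tiles, the *host*. In the first epoch this is the corner tile of its cell. For the rest of the epoch, the host runs the protocol of Lemma 6, with one layer counting as time $g$.
2. If $j<r$, meanwhile permute the tiles so that the remaining stock forms groups of $m+2$ consecutive tiles along a path through the region. Place each host next to one of its groups. If there are two hosts, place them next to each other.
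3. If $j<r$, then at the end of the epoch each group runs $W$ copies of Lemma 5, each using one qubit from every tile of the group. The outputs form one new stock tile. The group next to a host supplies the next host.

We apply the emulated unitary at the end of the first epoch, when the data is unencoded. During the last epoch we return the hosts to their corners, and at its end we swap the data back to the parking sites. To emulate a reset, we omit the first swap and treat the freshly reset corner ancilla as the data.

**Timing.** Call the operations other than tile exchanges *bursts*. A burst acts in parallel on disjoint runs of at most $2m+6$ consecutive tiles, each containing $O(W^2)$ ancilla sites. By Lemmas 5 and 6, the bursts of an epoch require $\operatorname{poly}(W)$ gates per run, and each gate takes $O(sW^2)$ layers. All the bursts of a round, together with one tile exchange, therefore take at most

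$$
\Delta=O(sW^a)
$$

layers, where the exponent $a$ is absolute. By (B1) and the choice of $r$, we have $W^{a+3}=O(M^{1/(2D)})$. Hence

$$
\Delta/f=o(1),\qquad g\Delta W^3=o(1). \tag{B3}
$$

A burst with nominal time $t$ becomes due at layer $\min\{t,f-2\Delta\}$. Bursts run in order, each as soon as it is due and the current tile exchange or burst has ended. Routing pauses while they run. Every burst then takes place within $2\Delta$ layers of its nominal time, and before the round ends. The routing of each epoch finishes in time because $f/(2r)+4\Delta<f/r$.

**The stock stays biased.** Distinct stock qubits descend from disjoint sets of reset qubits. They are therefore in a product state, independent of the data. We claim that each has bias at least $3/4$ when it is created.

This is true after a reset. If it holds in one epoch, the qubit waits at most $f/r+4\Delta$ layers before step 3. By (B3), its bias is then at least $\frac12e^{-h/2}$. A majority circuit suffers a fault with probability $O(g\Delta W)=o(1)$. By Lemma 5 its output has bias at least $1-2e^{-4}-o(1)\ge3/4$, proving the claim.

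**The data stays protected.** Compare a host with the ideal process of Lemma 6, started from the same stock. In both processes, switch off the noise on the host within $2\Delta$ layers of each of the $O(W)$ nominal instants. This changes each process by $O(g\Delta W^2)=o(1)$ in diamond norm, and makes the two identical.

Each epoch thus adds error at most $\eta'+o(1)$ per data qubit. Faults on the data during the transfers and the emulated gate add $o(1)$. The error of a region over the round is at most $2r\eta'+o(1)\le\eta$.

Finally, every qubit that has interacted with the data ends the round on an ancilla site, where the next reset erases it. The round therefore acts on the parking sites as a tensor product of channels over regions, with no other memory between rounds. Apart from the emulated gates, it uses a fixed finite gate set in an explicit pattern. ∎

## Appendix C: Contraction above the threshold

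Write a round as $\mathcal T=\Phi\circ\mathcal R$, where $\Phi$ consists of $f$ layers. Different rounds may have different maps. If $Y$ is Hermitian and supported on a set $S$ of blocks, applying (A1) to those blocks and using (1) gives

$$
\|\mathcal R^\dagger Y\|_q\le2^{2^DM|S|/q}\,\|Y\|_q. \tag{C1}
$$

### 1. One round

**Lemma 7** (Contraction per block). *Let $\mu\le1$ and let $X=\Pi_SX$ be Hermitian. Then*

$$
\|\mathcal T^\dagger X\|_2\le\delta^{|S|}\|X\|_2,\qquad\delta=2^{6^D}(2\mu)^{1/(2\cdot3^D)} .
$$

*Proof.* Let $E_A$ completely depolarize the sites in $A$. Thus $E_AY=0$ means that every Pauli operator in $Y$ is nontrivial on $A$.

Suppose $E_AY=0$, and let $A'$ consist of $A$ and its gate partners in one layer. Then $E_{A'}Y=0$. The gates are unital, so $E_{A'}$ commutes with the adjoint of that layer, and it also annihilates the evolved operator.

Start from $E_BX=0$ for each $B\in S$. Throughout the $f$ layers, every Pauli operator in the evolved observable is then nontrivial on $B^+$ for every $B\in S$. A site lies in at most $3^D$ of the sets $B^+$, so these operators have weight at least $|S|/3^D$. Each layer therefore multiplies the $2$-norm by at most $\lambda^{|S|/3^D}$.

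Let $t$ be the least nonnegative integer with $(1-\gamma)^t\le1/M$. Then $t\le f$ and $(1-\gamma)^{f-t}\le2\mu$. Use the damping bound for the first $f-t$ layers of the backward evolution, and (A2) for the other $t$. This gives

$$
\|\Phi^\dagger X\|_{1+M}\le(2\mu)^{|S|/(2\cdot3^D)}\|X\|_2 .
$$

Now apply (C1) on $S^+$ with $q=1+M$, and use $\|\cdot\|_2\le\|\cdot\|_{1+M}$. ∎

### 2. The input state

The input may hold far more purity than the resets supply. The next lemma shows that this excess soon disappears.

**Lemma 8** (Loss of initial purity). *Let $\mu\le6^{-D}/4$ and $j_0=\lceil D\log_2f\rceil$. For any input, the state $\rho_{j_0}$ after $j_0$ rounds satisfies*

$$
|\operatorname{Tr}\rho_{j_0}X|\le2^{|S|}\|X\|_2
$$

*for every Hermitian $X$ supported on a set $S$ of blocks.*

*Proof.* Let $\kappa_j$ be the least nonnegative number such that $|\operatorname{Tr}\rho_jX|\le2^{\kappa_j|S|}\|X\|_2$ for all $S$ and $X$. Then $\kappa_0\le f^D/2$.

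Put $\sigma=\mathcal R(\rho_j)$, $Y=\Phi^\dagger X$ and $q=1+M/\mu$. Apply Jensen's inequality, and then (C1) with exponent $2$ to the operator $|Y|^{q/2}$. We obtain

$$
|\operatorname{Tr}\sigma Y|\le\left(\operatorname{Tr}\sigma|Y|^{q/2}\right)^{2/q}\le2^{2(\kappa_j+2^{D-1}M)|S^+|/q}\,\|Y\|_q .
$$

By (A2), $\|Y\|_q\le\|X\|_2$. Since $1/q\le\mu/M\le\mu$,

$$
\kappa_{j+1}\le2\cdot3^D\mu\,\kappa_j+6^D\mu\le\frac{\kappa_j+1}4 .
$$

Hence $\kappa_{j_0}\le4^{-j_0}f^D/2+1/3\le1$. ∎

### 3. Proof of Theorem 4

Choose $c\le6^{-D}/4$ small enough that $\mu\le c$ implies $4^{3^D}\delta\le1/2$. If $T\le j_0$, part (a) is trivial and part (b) follows by simulating the light cone of $O$. So assume $J:=T-j_0\ge1$.

A *history* is a sequence $\mathbf S=(S_0,\dots,S_J)$, where $S_0$ is a subset of the blocks on which $O$ acts and $S_{i+1}\subseteq S_i^+$. Its size is $|\mathbf S|=\sum_{i<J}|S_i|$. Inserting $\sum_S\Pi_S=\mathrm{id}$ between rounds writes the expectation value of $O$ as $\sum_{\mathbf S}v(\mathbf S)$, where

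$$
v(\mathbf S)=\operatorname{Tr}\left[\rho_{j_0}\,\Pi_{S_J}\mathcal T_{j_0+1}^\dagger\cdots\Pi_{S_1}\mathcal T_T^\dagger\Pi_{S_0}O\right].
$$

We have $|S_J|\le3^D|\mathbf S|$. Lemmas 7 and 8 therefore give

$$
|v(\mathbf S)|\le2^{|S_J|}\delta^{|\mathbf S|}\le2^{-|\mathbf S|}\,2^{-3^D|\mathbf S|}.
$$

There are at most $2^k$ choices of $S_0$, and at most $2^{3^D|S_i|}$ choices of $S_{i+1}$ given $S_i$. Summing over $S_J,S_{J-1},\dots,S_0$ in turn yields

$$
\sum_{\mathbf S}2^{-3^D|\mathbf S|}\le2^k,\qquad\text{and hence}\qquad\sum_{|\mathbf S|\ge z}|v(\mathbf S)|\le2^{k-z}. \tag{C2}
$$

*Part (a).* Histories with $S_J=\emptyset$ do not depend on the input. All other histories have size at least $J$. By (C2), the difference between two inputs is at most $2\cdot2^{k-J}\le4f^D2^{k-T}$.

*Part (b).* Put $z=k+\lceil\log_2(1/\epsilon)\rceil$ and sum over the histories of size less than $z$. By (C2), the error is at most $\epsilon$ and there are at most $2^{k+3^Dz}$ such histories. They can be enumerated by depth-first search, stopping whenever a set is empty.

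Evaluating one history requires at most $z$ nontrivial rounds, each on at most $3^Dz$ blocks. If $S_J\ne\emptyset$, we also simulate its light cone through the first $j_0$ rounds, which covers at most $(2j_0+1)^D3^Dz$ blocks. For fixed $f$ and $D$, dense matrix arithmetic does this in $2^{O(z)}$ operations. ∎

### 4. Proofs of the corollaries

*Proof of Corollary 1.* We have $\ln\mu=\ln M-gf$ and $\gamma\le g\le\gamma+\gamma^2$. If $\gamma f\ge\ln M+b_D$, then $\mu\le e^{-b_D}$. If $\gamma f\le\ln M-b_D$, then $\gamma^2f\le D^2(\ln f)^2/f\le D^2$, and so $\mu\ge e^{b_D-D^2}$. Take $b_D$ large. ∎

*Proof of Corollary 2.* Apply Theorem 3 to one idle step, with $s=2$, $f=d$ and $\eta=1/10$. The only resets act on qubits already in $|0\rangle$, so they can be omitted. Storage is thus possible whenever $(d/2)^D(1-\gamma)^d\ge C$.

Conversely, let $\Phi$ be a depth-$d$ circuit and put $N=(2d+1)^D$. For a single-site Pauli operator $Z$, the operator $\Phi^\dagger Z$ acts on at most $N$ qubits. It stays traceless during the evolution, so every layer multiplies its $2$-norm by at most $\lambda$. If $N(1-\gamma)^d\le1$, splitting the layers as in Lemma 7 gives

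$$
\|\Phi^\dagger Z\|_\infty\le2\|\Phi^\dagger Z\|_{1+N}\le2\sqrt{2N(1-\gamma)^d}.
$$

A bound of this form also follows from known entropy decay [19]. Storage requires the left side to be at least $9/10$.

Hence $d^*$ lies, up to rounding, between the large solutions of $d^D(1-\gamma)^d=c'$ for two positive constants $c'$. Both satisfy $gd=D\ln d+O(1)$, which gives the stated expansion. ∎
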